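# Conic surrogate constraints for binary quadratically constrained quadratic programming: how far beyond the Lagrangian bound?

Claude

*Autonomous unpublished manuscript*

**Abstract** Zheng, Pan and Cui reformulate a binary quadratically constrained quadratic program by adding one convex surrogate constraint, and show that the best surrogate gives the Lagrangian bound. We require only that the surrogate define a convex *set*. The price is still one constraint, now of second-order cone type, but the Lagrangian bound is no longer a ceiling. If products of the linear constraints may be aggregated, we determine the best possible bound of one such surrogate and approach it by bisection over semidefinite programs. On the random test problems described by those authors, with high probability, one conic surrogate reduces the root gap from $\Theta(n)$ to $O(\sqrt n)$. With convex surrogates, branching on variables needs $2^{n/60}$ nodes to reach a 0.01% gap, even if all quadratic inequalities valid on the binary cube are used at every node. We also prove lower bounds for the case in which only the given constraints are aggregated. Approximating the best conic surrogate is then NP-hard. Repeated use of conic surrogates can need exponentially many rounds, has a PSPACE-hard limit, and gains nothing on stable set problems.

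**Keywords** Binary QCQP · Surrogate constraint · Second-order cone · Semidefinite programming · Lower bounds

## 1 Introduction

We study the binary quadratically constrained quadratic program (QCQP)

$$
(P)\qquad \min\{c^Tx \mid g_j(x)=x^TQ_jx+c_j^Tx+h_j\le 0,\ j=1,\dots,J,\ \ x\in F\cap\{0,1\}^n\},
$$

where $F=\{x\in[0,1]^n\mid Ax\le b\}$ and the symmetric matrices $Q_j$ may be indefinite. We assume throughout that (P) is feasible.

A quadratic convex reformulation (QCR) replaces (P) by an equivalent problem with a convex continuous relaxation, which is then passed to a standard branch-and-bound solver. The idea goes back to Hammer and Rubin [15]. Billionnet, Elloumi and Plateau [3] chose the reformulation by semidefinite programming (SDP), and quadratic constraints were treated in [2,13]. Recent reformulations [16,18] draw their root bounds from SDP relaxations strengthened by reformulation-linearization (RLT) inequalities [20] or triangle inequalities. Fujie and Kojima [11] showed that convex aggregations of quadratic constraints essentially describe the SDP relaxation.

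A separate line of work uses the fact that a quadratic form with one negative eigenvalue defines two convex cones. Mahajan and Munson [19] exploit such constraints in global optimization. Aggregations with one negative eigenvalue describe convex hulls for two quadratic constraints [6,21], and under further hypotheses for three or more [4,8]. These papers ask when such aggregations give the convex hull. To our knowledge, the problem of choosing the best one for a general binary program has not been addressed.

### 1.1 Research motivation and main contribution

Zheng, Pan and Cui [22] convexify each $g_j$ by a diagonal shift and add one *surrogate constraint* $q(x)\le0$, where

$$
q(x)=\sum_{j=1}^J u_jg_j(x)+\sum_{i=1}^n w_i(x_i-x_i^2),\qquad u\ge0,\ w\in\mathbb R^n. \tag{1}
$$

They require $q$ to be convex and prove that the best choice gives the Lagrangian bound. They close by suggesting that further valid quadratic inequalities could tighten it.

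Classical QCR convexifies the objective, which has to be a convex function. The method of [22] convexifies a constraint, and a constraint only has to cut out a convex set. We ask how much this freedom is worth, and obtain the following answers.

- Apart from degenerate cases, the surrogates that cut out a convex subset of $F$ are exactly those that act on $F$ as a second-order cone constraint (Proposition 1). We call them *conic*.
- If the pairwise products of the linear constraints are among the $g_j$, the best bound of one conic surrogate has an exact min–max description. Logarithmically many SDPs approximate it (Theorem 1).
- Without those products, repeated conic surrogates gain nothing on stable set problems (Theorem 2). In general the best single surrogate is NP-hard to approximate, the limit of repetition is PSPACE-hard to approximate, and $2^{n/13}$ rounds may be needed (Theorem 3).
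- On the random problems described in [22], one conic surrogate has a vanishing relative gap with high probability. Convex surrogates need exponential trees, even with all quadratic inequalities valid on $\{0,1\}^n$ (Theorem 4).

Section 2 introduces conic surrogates and finds the best one. Section 3 proves the lower bounds. Section 4 analyses the test problems, and Sect. 5 concludes.

**Notations** We write $v(P)$ for the optimal value, $e$ for the all-ones vector, $e_i$ for the unit vectors and $\mathcal Q$ for the cone of surrogates (1). The polytope $F$ is written as $\{x\mid r_k(x)\ge0,\ k=1,\dots,R\}$, where the affine functions $r_k$ include $x_i$ and $1-x_i$. A quadratic function $p$ is identified with the symmetric matrix of order $n+1$ that represents it in the coordinates $(1,x)$. Thus $p\succeq0$ means that $p\ge0$ on $\mathbb R^n$. For $Y=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}$ we put $E_Y[p]=p\bullet Y$. The SDP relaxation of (P) has the compact feasible set

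$$
S=\{Y\succeq0\mid \operatorname{diag}(X)=x,\ x\in F,\ E_Y[g_j]\le0,\ j=1,\dots,J\}.
$$

Finally, $L=\{(t,y)\mid \|y\|\le t\}$ is the second-order cone of the appropriate dimension.

## 2 An SDP approach to the best conic surrogate

### 2.1 The family of conic surrogates

**Definition 1** A quadratic function $q$ is *conic on* a convex set $C$ if $q+\ell^2\succeq0$ for some affine function $\ell$ that is nonnegative on $C$.

In that case $q=\|\beta\|^2-\ell^2$ for an affine map $\beta$. On $C$, the inequality $q\le0$ is then the second-order cone constraint $\|\beta(x)\|\le\ell(x)$. So any $q\in\mathcal Q$ that is conic on $F$ can replace the convex surrogate in the reformulation of [22]. We measure it by

$$
v(q)=\min\{c^Tx\mid x\in F,\ q(x)\le0\}.
$$

The other constraints of the reformulation can only raise this bound.

**Lemma 1** *Let $C$ be compact and convex, and let $\ell,m$ be affine with $\ell>0$ on $C$. If $q+\ell m\succeq0$, then $q$ is conic on $C$, and $m\ge0$ on $\{x\in C\mid q(x)\le0\}$.*

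*Proof* For large $\kappa$ the function $\ell'=\kappa\ell+m/(4\kappa)$ is positive on $C$. Since $\ell'^2-\ell m=(\kappa\ell-m/(4\kappa))^2$, we have $q+\ell'^2\succeq0$. The last claim follows from $\ell m\ge-q$. □

Taking $\ell=1$ and $-m$ a tangent of $q$ shows that convex surrogates are conic. The next result shows that the family cannot be enlarged, except by redundant surrogates and those that leave no interior.

**Proposition 1** *Let $C$ be a polytope and $q$ a quadratic function. If $D=\{x\in C\mid q(x)\le0\}$ is convex, has nonempty interior and differs from $C$, then $q$ is conic on $C$.*

*Proof* The function $q$ takes both signs on $\operatorname{int}C$. On a segment joining two such points it has a simple zero $\bar x$, so $\nabla q(\bar x)\ne0$. By convexity, $D$ lies on one side of the tangent hyperplane at $\bar x$. Points of $\operatorname{int}C$ with $q<0$ are interior to $D$, so $q\ge0$ on this hyperplane near $\bar x$. On the hyperplane $q$ is homogeneous in $x-\bar x$, so it is nonnegative on all of it. Hence the matrix of $q$ has exactly one negative eigenvalue, and $q=\|\beta\|^2-\ell_0^2$ with $\beta,\ell_0$ affine.

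Suppose $\ell_0$ took both signs on $D$. Then $\beta$ would vanish on a relatively open part of $\{\ell_0=0\}$. Thus $q$ would be a multiple of $\ell_0^2$ and could not change sign. So we may assume $\ell_0\ge0$ on $D$.

It follows that the polyhedral cone generated by $\{(\ell_0(x),\beta(x))\mid x\in C\}$ meets $-L$ only at $0$. Separate it strictly from the compact set $\{(-1,y)\mid\|y\|\le1\}$. This gives $(a_0,a)$ with $a_0>\|a\|$ and $\ell:=a_0\ell_0+a^T\beta\ge0$ on $C$. Scale so that $a_0^2-\|a\|^2=1$. The reverse Cauchy–Schwarz inequality gives $\ell^2\ge\ell_0^2-\|\beta\|^2=-q$. □

For comparison with convex surrogates we use the bound

$$
v_{\rm mix}=\min\{\mathbb E\,c^Tx\mid x\text{ is a random point of }F\cap\{0,1\}^n,\ \mathbb E\,g_j(x)\le0\text{ for all }j\}.
$$

By Jensen's inequality, the mean of such a random point satisfies every convex surrogate. This remains true if any quadratic inequalities valid on $F\cap\{0,1\}^n$ are added to the $g_j$. Its moment matrix is also feasible for the SDP relaxation with these inequalities. None of these relaxations can therefore exceed $v_{\rm mix}$.

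*Example 1* Minimize $s=e^Tx$ subject to $2-\sum_{i\ne j}x_ix_j\le0$ and $x\in\{0,1\}^n$, where $n\ge2$. Here $v(P)=2$. Taking $x=e$ with probability $2/(n(n-1))$ and $x=0$ otherwise shows that $v_{\rm mix}\le2/(n-1)$. The surrogate with $u=1$ and $w=e$ is $q=-(s+1)(s-2)$. By Lemma 1 it is conic on the box, and $v(q)=2$.

### 2.2 The obstacle to finding the best conic surrogate

Conic surrogates need not form a convex set, since a sum of two of them may have two negative eigenvalues. The difficulty is also visible in Lemma 1. To prove $v(q)\ge t$, one would use a certificate

$$
q+\ell\cdot(c^Tx-t-\ell')\succeq0,\qquad \ell>0\text{ and }\ell'\ge0\text{ on }F,
$$

which contains the product $\ell\ell'$ of two unknown functions. Theorem 3(a) will show that the problem is indeed NP-hard. However, the product can be absorbed into $q$ under the following assumption.

**Assumption 1** The constraints $g_j\le0$ include the RLT inequalities $-r_kr_l\le0$ for all $k,l$.

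These inequalities can be appended to any instance. They enter only the computation of $q$, so the reformulation does not grow.

### 2.3 The best conic surrogate and its bound

Define

$$
t^*=\min\{t\mid \text{some }Y\in S\text{ satisfies }E_Y[r_k\cdot(t-c^Tx)]\ge0,\ k=1,\dots,R\}. \tag{2}
$$

Adding the conditions for $x_1$ and $1-x_1$ gives $t\ge E_Y[c^Tx]$. An optimal solution of (P) shows that $t=v(P)$ is feasible in (2). Since $S$ is compact, the minimum is attained, and it lies between the SDP bound and $v(P)$.

Multiplying an objective cut by other constraints is a known device in lift-and-project methods [7]. The next theorem shows that the resulting bound is exactly what one convex constraint of the form (1) can deliver in the original variables. Its proof reweights a moment matrix, as is done in sum-of-squares rounding [1].

**Theorem 1** *Under Assumption 1,*

$$
\sup\{v(q)\mid q\in\mathcal Q\text{ is conic on }F\}=t^*.
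$$

*Moreover, the semidefinite system in $(u,w,\lambda)$*

$$
(CP_t)\qquad q+\Big(1+\sum_{k=1}^R\lambda_kr_k\Big)(c^Tx-t)\succeq0,\qquad q\text{ as in }(1),\quad\lambda\ge0,
$$

*is feasible for $t<t^*$ and infeasible for $t>t^*$. Each solution gives a conic surrogate with $v(q)\ge t$.*

*Proof* The last statement is Lemma 1.

We next show that $v(q)\le t^*$ for every conic surrogate $q=\|\beta\|^2-\ell^2$. Let $Y$ attain (2) and write $E=E_Y$. For $\varepsilon>0$ put $\ell_\varepsilon=\ell+\varepsilon$. By Farkas' lemma and the identity $1=x_1+(1-x_1)$, the function $\ell_\varepsilon$ is a nonnegative combination of the $r_k$. Assumption 1 and (2) then give

$$
E[\ell_\varepsilon r_k]\ge0\ \text{ for all }k,\qquad E[\ell_\varepsilon\cdot(t^*-c^Tx)]\ge0. \tag{3}
$$

Since $E[\ell]\ge0$ and $E[q]\le0$, we also have $E[\ell_\varepsilon]>0$ and $E[\|\beta\|^2]\le E[\ell^2]\le E[\ell_\varepsilon^2]$.

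Define $x^\varepsilon=E[\ell_\varepsilon x]/E[\ell_\varepsilon]$. Then $a(x^\varepsilon)=E[\ell_\varepsilon a]/E[\ell_\varepsilon]$ for every affine $a$. By (3), $x^\varepsilon\in F$ and $c^Tx^\varepsilon\le t^*$. As $Y\succeq0$, the Cauchy–Schwarz inequality yields

$$
\|\beta(x^\varepsilon)\|\le\frac{\big(E[\ell_\varepsilon^2]\,E[\|\beta\|^2]\big)^{1/2}}{E[\ell_\varepsilon]}\le\frac{E[\ell_\varepsilon^2]}{E[\ell_\varepsilon]}=\ell(x^\varepsilon)+\varepsilon .
$$

A limit point of $x^\varepsilon$ as $\varepsilon\to0$ shows that $v(q)\le t^*$. In particular, $(CP_t)$ is infeasible for $t>t^*$.

Finally let $t<t^*$, and consider the convex cone

$$
\mathcal C=\Big\{q+\sum_k\lambda_kr_k\cdot(c^Tx-t)\ \Big|\ q\in\mathcal Q,\ \lambda\ge0\Big\}.
$$

Suppose it contains no positive definite matrix. Then some nonzero $Y\succeq0$ has $p\bullet Y\le0$ for all $p\in\mathcal C$. As $w$ is free, $Y_{ii}=Y_{0i}$ for all $i\ge1$. Hence $Y_{00}=0$ would force $Y=0$, and we may scale to $Y_{00}=1$.

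We have $E_Y[g_j]\le0$ for all $j$. By Assumption 1, $E_Y[r_k]=E_Y[r_kx_1]+E_Y[r_k(1-x_1)]\ge0$. So $Y\in S$. Also $E_Y[r_k\cdot(t-c^Tx)]\ge0$ for all $k$, which contradicts $t<t^*$.

Thus $\mathcal C$ contains a positive definite element. It stays positive definite after adding $\varepsilon(c^Tx-t)$ for small $\varepsilon>0$. Division by $\varepsilon$ gives a solution of $(CP_t)$. □

*Remark 1* Since $|t^*|\le\|c\|_1$, bisection finds a conic surrogate with $v(q)\ge t^*-\varepsilon$ from $O(\log(2+\|c\|_1/\varepsilon))$ SDPs of order $n+1$. Fixing $\lambda=0$ in $(CP_t)$ forces $q$ to be convex and returns to the setting of [22].

## 3 Tightness and complexity of repeated conic surrogates

One convex surrogate gives the same root bound as all convex surrogates together. Conic surrogates behave differently, because shrinking the relaxation can make further surrogates conic. We therefore define

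$$
C_0=F,\qquad C_{k+1}=\{x\in C_k\mid q(x)\le0\text{ for all }q\in\mathcal Q\text{ conic on }C_k\},\qquad v_k=\min_{x\in C_k}c^Tx .
$$

Each $C_k$ is compact and convex and contains the feasible set of (P). Adding $k$ surrogates one at a time, each conic on the current relaxation, gives a bound of at most $v_k$. In this section only the given constraints are aggregated, and Assumption 1 is not made.

### 3.1 A class on which nothing is gained

The example in [22] is a stable set problem. On this class the Lagrangian bound remains the limit.

**Theorem 2** *Let $F=[0,1]^n$, and let the constraints be $x_ix_j\le0$ for the edges $ij$ of a graph. Then every $C_k$ contains the projection $T$ of $S$ onto the $x$-space. So no $v_k$ exceeds the SDP bound.*

*Proof* We first show that if $m=t-\gamma^Tx$ has minimum $0$ on $T$, then $E_Y[m^2]=0$ for some $Y\in S$. The argument is a standard one for the theta function [14, Chap. 9].

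Since $0\in T$, we have $t\ge0$. If $t=0$, take the moment matrix of $x=0$. Otherwise let $Y\in S$ maximize $\gamma^Tx$, and write it as the Gram matrix of vectors $y_0,\dots,y_n$. Replacing $y_i$ by $0$ preserves feasibility, so we may assume $y_i=0$ whenever $\gamma_i\le0$. Put $y=\sum_{i\ge1}\gamma_iy_i$. Then $y_0^Ty=t$ and $E_Y[m^2]=\|y\|^2-t^2$.

Let $y_0'=y/\|y\|$. For $y_i\ne0$ let $s_i=\max\{0,y_0'^Ty_i/\|y_i\|\}$ and $y_i'=s_iy_i/\|y_i\|$. For $y_i=0$ let $s_i=0$ and $y_i'=0$. The new Gram matrix lies in $S$ and has $x_i'=s_i^2$. Therefore

$$
\|y\|\le\sum_i\gamma_i\|y_i\|s_i\le(\gamma^Tx)^{1/2}(\gamma^Tx')^{1/2}\le t,
$$

and $E_Y[m^2]=0$.

Now assume $T\subseteq C_k$, and let $q=\|\beta\|^2-\ell^2\in\mathcal Q$ with $\ell\ge0$ on $C_k$. Suppose $q(\bar x)>0$ for some $\bar x\in T$. Choose a unit vector $a$ and $\varepsilon>0$ with $a^T\beta(\bar x)>\ell(\bar x)+\varepsilon$. By continuity there is $\theta\in(0,1)$ for which $m=\ell+\varepsilon-\theta a^T\beta$ has minimum $0$ on $T$. For the matrix $Y$ found above,

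$$
E_Y[(\ell+\varepsilon)^2]=\theta^2E_Y[(a^T\beta)^2]\le E_Y[\|\beta\|^2]\le E_Y[\ell^2].
$$

This contradicts $E_Y[\ell]\ge0$. Hence $T\subseteq C_{k+1}$. □

The Lovász theta function can exceed the stability number by a factor $n^{1-o(1)}$ [10]. That gap therefore survives any number of rounds.

### 3.2 Hardness and the number of rounds

On the cube, the Lovász–Schrijver procedure stops after $n$ rounds [17] and the Chvátal–Gomory procedure after $O(n^2\log n)$ rounds [9]. Conic surrogates admit no polynomial bound of this kind.

**Theorem 3** *The following hold for instances of (P) with $v(P)=2$, without Assumption 1.*

*(a) It is NP-hard to distinguish instances in which one conic surrogate has $v(q)=2$ from instances with $v_k\le2^{-n}$ for all $k$.*

*(b) It is PSPACE-hard to distinguish instances with $v_k=2$ for some $k$ from instances with $v_k\le2^{-n}$ for all $k$.*

*(c) For every $n$ divisible by 13 there is an instance, with $O(n^2)$ constraints and $O(n)$-bit integer coefficients, such that $v_k\le2^{-n}$ for all $k\le2^{n/13}$ and $v_k=2$ for some $k$.*

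All three parts use one construction. Let $H=(V,\mathcal E)$ be a graph with disjoint nonempty *groups* $V_1,\dots,V_p\subseteq V$, where $p\ge1$. A set $\varphi\subseteq V$ is *admissible* if it is independent and meets every group. For admissible sets write $\varphi\sim\psi$ if $\varphi\cup\psi$ is independent. Let $\operatorname{dist}$ be the distance in the graph defined by $\sim$.

There is one variable for each vertex, and two more variables $x_{a_k},x_{b_k}$ for each group. Thus $n=|V|+2p$. Put $M=2^{n+8}n^3$. Call the edges of $H$ and the pairs $a_kb_k$ *special pairs*. The constraints require the following functions to be nonpositive:

$$
\begin{aligned}
&g_0=e^Tx-1-2M\sum_{vw\in\mathcal E}x_vx_w+\frac{M^2}2\sum_{k=1}^px_{a_k}x_{b_k},\\
&g_i=-x_i-2x_{a_k}x_{b_k}\ \text{ if }i\in V_k,\qquad g_i=-x_i\ \text{ if }i\text{ is in no group},\\
&x_ix_j\ \text{ for all pairs }i\ne j,\qquad -x_ix_j\ \text{ for all nonspecial pairs }i\neq j.
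\end{aligned}
$$

For $\varphi\subseteq V$ let $d^\varphi(x)=M\sum_{i\in\varphi}x_i+2\sum_{i\notin\varphi}x_i$. We take $F=\{x\in[0,1]^n\mid d^{\varphi_0}(x)\ge2\}$ for a set $\varphi_0$ chosen later. The feasible binary points are exactly the unit vectors.

For a quadratic $q$ put $\sigma=-q(0)$ and $z_i=-q(e_i)$, and let $-2\pi_{ij}$ be the coefficient of $x_ix_j$ for $i\ne j$. These numbers determine $q$ up to terms $w_i(x_i-x_i^2)$. We claim that $q\in\mathcal Q$ if and only if

$$
\sigma\ge0,\quad z\ge0,\qquad \pi_{vw}\le M\sigma\ \ (vw\in\mathcal E),\qquad \pi_{a_kb_k}\le\sum_{v\in V_k}z_v-\frac{M^2\sigma}4\ \ (k\le p). \tag{4}
$$

Indeed, every constraint function satisfies (4). Conversely, if (4) holds, then $q-\sigma g_0-\sum_iz_ig_i$ vanishes at $0$ and at all $e_i$, and has nonnegative coefficients on special pairs. So it lies in $\mathcal Q$.

The first lemma shows that one conic surrogate can make one step of $\sim$.

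**Lemma 2** *Let $\psi\subseteq\varphi$ be admissible, and let $d^\varphi\ge2$ on a compact convex set $C$. Then some $q\in\mathcal Q$ is conic on $C$, and $d^\psi\ge2$ on $\{x\in C\mid q(x)\le0\}$.*

*Proof* Take $q=-(d^\varphi-1)(d^\psi-2)$. Then $\sigma=2$ and $z\ge0$, with $z_v=(M-1)(M-2)$ for $v\in\psi$. An edge has at most one end in $\varphi$, so $\pi_{vw}\le2M$. Also $\pi_{a_kb_k}=4\le(M-1)(M-2)-M^2/2$. Thus (4) holds, and Lemma 1 applies. □

The second lemma shows that no conic surrogate can do more. Put $\theta=8n/M$. For admissible $\varphi$, let $N(\varphi)$ be its set of neighbours in $H$, and put

$$
x^\varphi=\theta\sum_{w\in N(\varphi)}e_w .
$$

Let $\Delta$ be the convex hull of $0$ and the vectors $e_v$ with $v$ a non-isolated vertex of $H$. Every $x^\varphi$ lies in $\Delta$.

**Lemma 3** *Let $q\in\mathcal Q$ be conic on a convex set $C$ containing all unit vectors, and suppose $q>0$ somewhere on $\Delta$. Then there is an admissible $\alpha$ such that $x^\alpha\notin C$, and $q(x^\varphi)\le0$ for every admissible $\varphi\not\sim\alpha$.*

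*Proof* Write $q=\|\beta\|^2-\ell^2$ with $\ell\ge0$ on $C$. Put $Z(x)=(\ell(x),\beta(x))$ and $\langle(t,y),(t',y')\rangle=tt'-y^Ty'$, so that $q=-\langle Z,Z\rangle$. Write $U\ge_LU'$ if $U-U'\in L$. Two nonzero vectors of $L$ have a nonnegative product, and it vanishes only if they are parallel.

By (4), $P_i:=Z(e_i)\in L$ and $Z(0)\in L\cup(-L)$. If $Z(0)\in L$, then $Z(\Delta)\subseteq L$ and $q\le0$ on $\Delta$, contrary to assumption. So $U:=-Z(0)$ is a nonzero vector of $L$. With $T_i=P_i+U$ we have

$$
Z(x)=-U+\sum_ix_iT_i,\qquad\sigma=\langle U,U\rangle,\qquad z_i=\langle P_i,P_i\rangle,\qquad\pi_{ij}=\langle T_i,T_j\rangle\ge0 .
$$

Since $T_w\ge_LU$, every edge $vw$ satisfies

$$
0\le\langle T_v,U\rangle\le\langle T_v,T_w\rangle\le M\sigma. \tag{5}
$$

If $\sigma=0$, then (5) makes $T_v$ parallel to $U$ for every non-isolated $v$. This gives $q=0$ on $\Delta$, again contrary to assumption. So we may scale $q$ to have $\sigma=1$.

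For nonzero $P\in L$,

$$
\frac{\langle P,P\rangle}{2\langle P,U\rangle}\,U\ \le_L\ P\ \le_L\ 2\langle P,U\rangle\,U. \tag{6}
$$

To check this, apply a Lorentz transformation that preserves $L$ and maps $U$ to $(1,0)$. For $P=(t,y)$ the two relations read $(t^2-\|y\|^2)/(2t)\le t-\|y\|$ and $\|y\|\le t$.

Let $\alpha=\{v\in V\mid z_v\ge M^2/(4n)\}$. Since $\pi_{a_kb_k}\ge0$, condition (4) shows that $\alpha$ meets every group. Consider an edge $vw$ with $v\in\alpha$. By (5), $\langle P_v,U\rangle\le M$, so (6) gives

$$
\theta T_v\ \ge_L\ \theta P_v\ \ge_L\ U. \tag{7}
$$

Hence $\langle T_w,U\rangle\le\theta\langle T_w,T_v\rangle\le8n$, and (6) gives

$$
T_w\ \le_L\ 16n\,U. \tag{8}
$$

As $16n\theta<1$, no vertex satisfies both (7) and (8). So $\alpha$ is independent, and thus admissible.

By (8), $Z(x^\alpha)\le_L-(1-16n^2\theta)U$, and $16n^2\theta=128n^3/M<1$. Therefore $\ell(x^\alpha)<0$, so $x^\alpha\notin C$. If $\varphi\not\sim\alpha$, some $v\in\alpha$ lies in $N(\varphi)$. Then (7) gives $Z(x^\varphi)\ge_L-U+\theta T_v\ge_L0$, so $q(x^\varphi)\le0$. □

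*Proof of Theorem 3* For a graph $G$ and an integer $\kappa$, let $H_\kappa(G)$ have vertices $(y,i)$, where $y$ is a vertex of $G$ and $1\le i\le\kappa$. There is one group for each $y$. Join $(y,i)$ to $(y',i)$ whenever $yy'$ is an edge of $G$. Choosing one vertex per group from an admissible set gives a proper $\kappa$-colouring, and every proper colouring is an admissible set.

(a) Let $H$ be $H_3(G)$ together with a separate edge $v'v''$ outside all groups. Take $\varphi_0=\{v'\}$ and the objective $d^{V\setminus\{v'\}}$. Then $v(P)=2$.

If $G$ has a 3-colouring $\psi$, apply Lemma 2 with $C=F$ and $\varphi=\psi\cup\{v'\}$. The objective is at least $d^\psi$ on $F$, so $v(q)=2$. If $G$ is not 3-colourable, there are no admissible sets. By Lemma 3 the point $(2/M)e_{v'}\in F\cap\Delta$ then lies in every $C_k$, so $v_k\le4/M\le2^{-n}$.

For (b) and (c), let $\varphi_0$ and $\tau$ be admissible, take the objective $d^\tau$, and put $D=\operatorname{dist}(\varphi_0,\tau)\le\infty$. Again $v(P)=2$. We claim that

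$$
v_k=2\ \text{ for }k\ge D,\qquad v_k\le2^{-n}\ \text{ for }k\le D-2. \tag{9}
$$

If $d^\varphi\ge2$ on $C_k$ and $\varphi\sim\psi$, then $d^{\varphi\cup\psi}\ge2$ on $C_k$. Lemma 2 gives $d^\psi\ge2$ on $C_{k+1}$. This proves the first half of (9).

For the second half we show by induction that $x^\varphi\in C_k$ whenever $\operatorname{dist}(\varphi_0,\varphi)\ge k+2$. For $k=0$, the set $\varphi_0$ meets $N(\varphi)$, so $d^{\varphi_0}(x^\varphi)\ge M\theta\ge2$. Now let $\operatorname{dist}(\varphi_0,\varphi)\ge k+3$, and suppose a surrogate conic on $C_k$ is positive at $x^\varphi$. Lemma 3 gives $\alpha\sim\varphi$ with $x^\alpha\notin C_k$. But $\operatorname{dist}(\varphi_0,\alpha)\ge k+2$, which contradicts the induction hypothesis. Finally $d^\tau(x^\tau)\le2n\theta\le2^{-n}$, which proves (9).

(b) It is PSPACE-complete to decide whether two proper 4-colourings of a graph $G$ are connected by proper recolourings of one vertex at a time [5]. Take $H=H_4(G)$, and let $\varphi_0,\tau$ be the two colourings. Colourings that differ at one vertex are related by $\sim$. Conversely, if $\varphi\sim\psi$, any two colourings contained in $\varphi\cup\psi$ are connected by single recolourings. So $D<\infty$ exactly when the two colourings are connected, and (9) applies.

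(c) For $i=1,\dots,N$, take groups $A_i$ and $B_i$ with vertices labelled $\{1,\dots,5\}$ and $\{\frac32,\frac52,\frac72,\frac92\}$, respectively. Then $n=13N$. The edges are as follows.

- Join $a\in A_i$ to $b\in B_i$ if $|a-b|>\frac12$.
- For $i\ge2$, join $1,5\in A_i$ to all of $A_{i-1}\setminus\{1\}$, and join $3\in A_i$ to all of $A_{i-1}\setminus\{5\}$.

Let $\varphi_0$ choose $1$ and $\frac32$ at every level. Let $\tau$ agree with $\varphi_0$, except that it chooses $5$ and $\frac92$ at level $N$.

We see that $D<\infty$ by induction on $N$. A level moves from $a$ to $a+1$ by first choosing $a+\frac12$ in $B_i$ and then $a+1$ in $A_i$. Move level $N$ to $2$, run the sequence for the lower levels, move level $N$ to $3$ and $4$, run that sequence backwards, and move level $N$ to $5$.

For the lower bound, take any path from $\varphi_0$ to $\tau$ and choose one vertex per group from each of its sets. Consecutive choices in $A_i$ differ by at most 1, since both are within $\frac12$ of the same vertex of $B_i$. When level $i\ge2$ travels between $1$ and $5$, it passes $3$, so level $i-1$ visits $1,5,1$ in this order. By induction such a trip takes at least $2^{i+1}$ steps. Thus $D\ge2^{N+1}$, and (9) completes the proof. □

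*Remark 2* The binary programs in this proof are trivial, so the hardness belongs to the convexification itself. The construction relies on the absence of some inequalities $x_ix_j\ge0$, which is why part (a) does not conflict with Theorem 1. With $M=256n^3$ the data are polynomially bounded, and Theorem 3 holds with $1/(16n)$ in place of $2^{-n}$.

## 4 Analysis of the random test problems

### 4.1 Test problems

We follow the description in [22, Sect. 4.1], with $F=[0,1]^n$. Fix $J\ge1$ and a density $d\in(0,1]$. The entries of $c$ and of each $c_j$ are uniform on $\{-8,\dots,18\}$. Each entry of $Q_j$ on or above the diagonal is zero with probability $1-d$, and otherwise uniform on $\{-100,\dots,10\}$. All these entries are independent, and

$$
h_j=-\lceil e^Tc_j/2+e^TQ_je/4\rceil .
$$

A branch-and-bound tree branches by fixing one variable to 0 or 1. We say that it *closes the gap* if every leaf has a bound of at least $v(P)-10^{-4}|v(P)|$. This is the tolerance used in [22].

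We allow any node bound that does not exceed $v_{\rm mix}$ for the subproblem at that node. By Sect. 2.1 this covers convex surrogates and SDP bounds, recomputed at every node and strengthened by all quadratic inequalities valid on $\{0,1\}^n$.

### 4.2 Root gaps and tree sizes

**Theorem 4** *With probability tending to 1 as $n\to\infty$, we have $v(P)=-\frac{47}{54}n+o(n)$, and the following hold.*

*(a) Some surrogate $q$ is conic on $F$ and has $v(q)\ge v(P)-O(\sqrt n)$.*

*(b) At the root, $v_{\rm mix}\le v(P)-n/600$. Every tree that closes the gap with node bounds at most $v_{\rm mix}$ has at least $2^{n/60}$ leaves.*

*Proof* The entries of $Q_j$ have mean $-\mu$, where $\mu=45d$. Put $W_j=Q_j+\mu ee^T$. A symmetric matrix with independent, bounded, identically distributed entries of mean zero has spectral norm $O(\sqrt n)$ with probability tending to 1 [12]. So we may assume that $\|W_j\|\le\kappa\sqrt n$ for all $j$ and a constant $\kappa$. We may also assume that each cost value occurs $n/27+o(n)$ times in $c$.

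Write $s=e^Tx$. Then $h_j=\mu n^2/4+O(n^{3/2})$, and uniformly on $[0,1]^n$,

$$
g_j(x)=\mu\,(n^2/4-s^2)+O(n^{3/2}). \tag{10}
$$

Let $f(k)=\min\{c^Tx\mid x\in[0,1]^n,\ s\ge k\}$. This function is 18-Lipschitz on $[0,n]$, and for integer $k$ the minimum is attained at a binary point. By (10), there is a constant $K$ such that feasible points have $s\ge n/2-K\sqrt n$, and binary points with $s\ge n/2+K\sqrt n$ are feasible. Hence $v(P)=f(n/2)+O(\sqrt n)$.

The cheapest half of the items consists of those with cost at most 4 and about half of those with cost 5. Since $-8-7-\dots+4=-26$,

$$
f(n/2)=\frac{-26+5/2}{27}\,n+o(n)=-\frac{47}{54}n+o(n).
$$

(a) Put $\rho=2\kappa\sqrt n$ and $q=g_1+\rho\sum_i(x_i^2-x_i)$. For all $x\in\mathbb R^n$,

$$
q+\mu s^2=x^T(W_1+\rho I)x+(c_1-\rho e)^Tx+h_1\ \ge\ h_1-\frac{\|c_1-\rho e\|^2}{4\kappa\sqrt n}=\frac{\mu n^2}4-O(n^{3/2}).
$$

So for large $n$ the surrogate $q$ is conic on $F$, with $\ell=\sqrt\mu\,s$. On $F$ we have $q\ge g_1-\rho n/4$. By (10), $q\le0$ then forces $s\ge n/2-O(\sqrt n)$. Hence $v(q)\ge f(n/2)-O(\sqrt n)$.

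(b) Call a variable *tied* if its cost is 5. Call a node *regular* if it fixes no cheaper variable to 0, no dearer variable to 1, and at most $n/60$ tied variables.

Suppose a regular node fixes $t_0n$ tied variables to 0 and $t_1n$ to 1. Set the cheaper variables to 1 and the dearer ones to 0. Setting the free tied variables all to 0, or all to 1, gives two points with $s/n=\frac12-A$ and $s/n=\frac12+B$, where

$$
A=\tfrac1{54}-t_1+o(1),\qquad B=\tfrac1{54}-t_0+o(1).
$$

Both numbers are bounded away from 0. We can therefore mix the two points so that $\mathbb E s^2=n^2/4+K'n^{3/2}$, with $K'$ a constant large enough that (10) gives $\mathbb E g_j\le0$ for all $j$. Taking expectations in $(s/n-\frac12+A)(s/n-\frac12-B)=0$ yields

$$
\frac{\mathbb E s}n=\frac12-\frac{AB}{1+B-A}+o(1).
$$

At both points $c^Tx=f(n/2)+5(s-n/2)$. So at this node

$$
v_{\rm mix}\le v(P)-\frac{5AB}{1+B-A}\,n+o(n), \tag{11}
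$$

where the error term is uniform over regular nodes.

At the root, the coefficient of $n$ in (11) tends to $5/54^2>1/600$. At any regular node, $AB\ge\frac1{54}(\frac1{54}-\frac1{60})-o(1)$ and $1+B-A\le\frac{61}{60}+o(1)$. The coefficient then exceeds $1.6\cdot10^{-4}$. Since $|v(P)|<n$, no regular node is a leaf of a tree that closes the gap.

Now descend from the root. At a tied variable follow both branches, at a cheaper variable follow the branch 1, and at a dearer variable follow the branch 0. No such path ends before it has fixed more than $n/60$ tied variables. Hence there are at least $2^{n/60}$ leaves. □

The $\lceil n/2+K\sqrt n\rceil$ cheapest items form a feasible solution of value $v(P)+O(\sqrt n)$. So for any fixed relative tolerance and large $n$, the conic reformulation certifies this solution at the root, with high probability.

*Remark 3* The root bounds in Table 1 of [22] are about $-0.55n$, well above $-47n/54$. The code behind that table therefore seems to differ from its description. Costs uniform on $\{-7,\dots,18\}$, for which $v(P)=-n/2+o(n)$, would fit the table.

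For these costs part (a) holds with the same proof. We do not claim part (b), but the Lagrangian gap is still $\Omega(n)$. To see this, fix a small $t>0$ and let $\Gamma=\sum1/|h|$ over $-12\le h\le13$, $h\ne0$, so that $\Gamma>6$. For an item of cost $5+h$, set $x_i=1-t^2/h^2$ if $h<0$ and $x_i=t^2/h^2$ if $h>0$. Give the items of cost 5 the common value that makes $s/n=\frac12-6\Gamma t^2/26^2$.

Let $X=xx^T+yy^T$ with $y_i=\sqrt{x_i(1-x_i)}$. Then

$$
e^TXe/n^2\ge\tfrac14+\Gamma(\Gamma-6)t^2/26^2-O(t^4)-o(1).
$$

Since $X\succeq0$ has trace at most $n$, (10) holds for $E_Y[g_j]$ with $e^TXe$ in place of $s^2$. So $Y\in S$. Its cost is $v(P)-4\Gamma t^2n/26^2+o(n)$.

## 5 Concluding remarks

The Lagrangian bound limits surrogates that are convex functions, but not surrogates that define convex sets. When the products of the linear constraints are available, the limit for one such surrogate is exactly $t^*$, and semidefinite programming approaches it. On the test problems described in [22], this change closes asymptotically a gap that no quadratic inequalities valid on the binary cube can close. When only the given constraints are aggregated, approximating the best conic surrogate is NP-hard, and approximating the limit of repeated surrogates is PSPACE-hard.

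Two questions remain. We do not know whether parts (b) and (c) of Theorem 3 persist under Assumption 1. Also, Theorem 4 is asymptotic and we report no computations, so the gain at practical sizes has yet to be measured.
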